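# Short Proofs for Outer Limits of Subdifferentials of Finite Max-Functions and Calmness Moduli in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Cánovas, Henrion, López and Parra established two main results in 2016. The first locates the outer limits of subdifferentials of a maximum of finitely many continuously differentiable functions. The second computes the calmness modulus of the argmin mapping of a linear program, and bounds it from below for continuous linear semi-infinite programs. We give short, self-contained proofs of both. For the first, minimizing a linearly tilted function on a ball turns the easy upper inclusions into the lower ones, with no affine independence assumption. For the second, truncating the right-hand side replaces the use of subdifferentials, error bound theory and Urysohn's lemma. We also show that the semi-infinite lower bound is exact under the Slater condition, and that it can be strict without it.

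**Keywords** Calmness · Outer limit of subdifferentials · Max-functions · Linear programming · Argmin mapping

**Mathematics Subject Classification** 90C31 · 49J53 · 90C05 · 90C34

## 1 Introduction

This note is motivated by the search for simpler proofs of the results of Cánovas, Henrion, López and Parra [1]. That paper has two logically independent main results: Theorem 3.2, on outer limits of subdifferentials, and Corollary 4.1 (with its semi-infinite companion, Theorem 4.2), on the *calmness modulus* of the argmin mapping. We prove both in full, without relying on any result of [1].

The first result concerns a maximum $g$ of finitely many $\mathcal C^1$ functions. Its difficult part is to show that the points of certain faces of $\partial g(\bar x)$ are limits of subgradients at nearby points. In [1], this is done by constructing curves along which prescribed functions remain active, which requires affinely independent gradients. Related results can be found in [2] for convex functions and in [3] for error bound moduli of regular Lipschitz functions.

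The closest antecedent, and the simplest earlier argument known to us, is due to Eberhard, Roshchina and Sang [4, Lemma 1 and Corollary 3]. They removed the independence assumption, working in a larger class of functions. Their proof minimizes a quadratically penalized function on a two-parameter family of balls, excludes boundary minimizers by estimating remainders, and then makes a diagonal choice of the parameters.

We also obtain subgradients from minimizers, but we need neither the penalty, nor the exclusion of boundary minimizers, nor the diagonal choice. The elementary lemma that gives the upper inclusions also identifies the limit of our subgradients, through one line of monotonicity in the manner of Minty [5].

The second result, later used to compute Hoffman constants [7], expresses the calmness modulus of the argmin mapping through minimal Karush–Kuhn–Tucker (KKT) index sets. In [1], its lower estimate rests on a subdifferential formula for error bound moduli and on an approximate construction from [6, Theorem 6] that uses Urysohn's lemma. We replace both with one explicit formula, (9) below. Our upper estimate for finite programs merges the arguments of [6, Theorem 7] and [1, Theorem 4.1].

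Whether equality holds for semi-infinite programs was asked in [1, Sect. 5]. We prove that it does under the Slater condition, and that it fails in general. We are not aware of an earlier answer. It was known that, under the Slater condition, perturbations of the objective do not affect whether calmness holds [8].

Section 2 fixes the notation and states the textbook facts that we use. Sections 3 and 4 treat outer limits and the argmin mapping, respectively. Perspectives and conclusions occupy Sects. 5 and 6.

## 2 Preliminaries

We write $\operatorname{conv}A$, $\operatorname{cone}A$ and $\operatorname{bd}A$ for the convex hull, the conical convex hull and the boundary of $A\subseteq\mathbb R^n$, with $\operatorname{conv}\emptyset=\emptyset$ and $\operatorname{cone}\emptyset=\{0_n\}$. A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $B$ is its closed unit ball. Outer limits of sets are taken in the Painlevé–Kuratowski sense.

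### 2.1 Preliminaries on Max-Functions

Let $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be continuously differentiable, and put
$$g:=\max_{i=1,\dots,m}g_i,\qquad I(x):=\{i: g_i(x)=g(x)\}.$$
The Clarke subdifferential of $g$ is [9, Proposition 2.3.12]
$$\partial g(x)=\operatorname{conv}\{\nabla g_i(x): i\in I(x)\}. \tag{1}$$

We use the standard first-order optimality condition [9, Sect. 2.4]: if $x$ minimizes $y\mapsto g(y)-p'y$ on a closed convex set $Q$, then some $u\in\partial g(x)$ satisfies $(p-u)'(y-x)\le0$ for all $y\in Q$. For $Q=\bar x+rB$ and $x=\bar x+rw$, with $r>0$, this says that $w$ maximizes $z\mapsto(p-u)'z$ on $B$. Hence
$$p-u=|p-u|\,w. \tag{2}$$
Formula (2) covers interior and boundary minimizers alike.

Fix $\bar x\in\mathbb R^n$. As in [1], $\mathcal D(\bar x)$ is the family of sets $D\subseteq I(\bar x)$ for which some $d\in\mathbb R^n$ satisfies
$$\nabla g_i(\bar x)'d=1\quad(i\in D),\qquad \nabla g_i(\bar x)'d<1\quad(i\in I(\bar x)\setminus D).$$
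Its subfamily $\mathcal D_{AI}(\bar x)$ consists of those $D$ whose gradients at $\bar x$ are affinely independent. The family $\mathcal D^0(\bar x)$ is defined like $\mathcal D(\bar x)$, with $0$ in place of $1$ and with $d\ne0_n$.

For $d\in\mathbb R^n$, set
$$h(d):=\max_{i\in I(\bar x)}\nabla g_i(\bar x)'d,\qquad D(d):=\{i\in I(\bar x):\nabla g_i(\bar x)'d=h(d)\},$$
$$F(d):=\operatorname{conv}\{\nabla g_i(\bar x):i\in D(d)\}=\arg\max\{u'd:u\in\partial g(\bar x)\}. \tag{3}$$
Rescaling $d$ shows that the nonempty members of $\mathcal D(\bar x)$ are exactly the sets $D(d)$ with $|d|=1$ and $h(d)>0$. Those of $\mathcal D^0(\bar x)$ are the sets $D(d)$ with $|d|=1$ and $h(d)=0$.

Finally, a point of a closed convex set is a boundary point if and only if it maximizes a nonzero linear function on that set [11, Sect. 11]. Thus
$$\operatorname{bd}\partial g(\bar x)=\bigcup_{|d|=1}F(d). \tag{4}$$

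### 2.2 Preliminaries on the Argmin Mapping

Let $\mathcal G$ be a multifunction between metric spaces, and let $(\bar y,\bar x)$ belong to its graph $\operatorname{gph}\mathcal G$. A number $\kappa\ge0$ is a *calmness constant* of $\mathcal G$ at this point if
$$\operatorname{dist}(x,\mathcal G(\bar y))\le\kappa\operatorname{dist}(y,\bar y)\quad\text{for all }(y,x)\in\operatorname{gph}\mathcal G\text{ near }(\bar y,\bar x).$$
The *calmness modulus* $\operatorname{clm}\mathcal G(\bar y,\bar x)$ is the infimum of these constants, and is $+\infty$ if there are none.

Let $T$ be a nonempty compact Hausdorff space, possibly finite, and fix a continuous map $t\mapsto a_t\in\mathbb R^n$ on $T$. For $(c,b)\in\mathbb R^n\times C(T,\mathbb R)$, define
$$\mathcal S(c,b):=\arg\min\{c'x: a_t'x\le b_t,\ t\in T\},\qquad \mathcal S_c:=\mathcal S(c,\cdot).$$
The space of variables carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. Parameters are measured by $\|(c,b)\|:=\max\{\|c\|_*,\|b\|_\infty\}$.

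For a feasible point $x$, let $T_b(x):=\{t\in T:a_t'x=b_t\}$. The KKT condition
$$-c\in\operatorname{cone}\{a_t:t\in T_b(x)\} \tag{5}$$
is always sufficient for $x\in\mathcal S(c,b)$. It is also necessary if $T$ is finite, or if the *Slater condition* holds at $b$, meaning that some $\hat x$ satisfies $a_t'\hat x<b_t$ for all $t\in T$ (see [10]).

Given $((\bar c,\bar b),\bar x)\in\operatorname{gph}\mathcal S$, let $\mathcal M=\mathcal M_{\bar c,\bar b}(\bar x)$ be the family of inclusion-minimal sets $D\subseteq T_{\bar b}(\bar x)$ with $-\bar c\in\operatorname{cone}\{a_t:t\in D\}$. By Carathéodory's theorem, these sets have at most $n$ elements, so $\mathcal M$ is the family of minimal KKT subsets of [1]. If $\bar c=0_n$, then $\mathcal M=\{\emptyset\}$. For $D\in\mathcal M$, put
$$\mathcal L_D(b,e):=\{x: a_t'x\le b_t,\ t\in T;\ -a_t'x\le e_t,\ t\in D\},$$
where $(b,e)\in C(T,\mathbb R)\times\mathbb R^D$ is measured in the supremum norm. We write $\bar b_D:=(\bar b_t)_{t\in D}$.

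## 3 Outer Limits of Subdifferentials of Max-Functions

We work in the setting of Sect. 2.1. The first lemma is the familiar easy half. It is implicit in the proof of [1, Theorem 3.2]; see [11, Theorem 24.6] for the convex counterpart.

**Lemma 3.1** *Let $x_k=\bar x+r_kd_k$, where $0<r_k\to0$ and $d_k\to d\in\mathbb R^n$. Then*
$$\frac{g(x_k)-g(\bar x)}{r_k}\to h(d), \tag{6}$$
*and every sequence $u_k\in\partial g(x_k)$ has a subsequence converging to a point of $F(d)$.*

*Proof* By continuity, $I(x_k)\subseteq I(\bar x)$ for large $k$. For each $i\in I(\bar x)$,
$$\frac{g_i(x_k)-g(\bar x)}{r_k}\to\nabla g_i(\bar x)'d.$$
Taking the maximum over these $i$ gives (6), and shows that $I(x_k)\subseteq D(d)$ for large $k$. By (1), $u_k$ then lies within $\max_i|\nabla g_i(x_k)-\nabla g_i(\bar x)|\to0$ of the compact set $F(d)$. □

The converse is a special case of [4, Lemma 1]. Our simplification is to deduce it from Lemma 3.1 itself.

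**Lemma 3.2** *Let $|d|=1$ and $u\in F(d)$. Then there are sequences $0<r_k\to0$, $d_k\to d$ and $u_k\to u$ with $u_k\in\partial g(\bar x+r_kd_k)$.*

*Proof* Take $r_k:=1/k$, and let $x_k=\bar x+r_kd_k$ minimize $g(x)-(u+d)'x$ on the ball $\bar x+r_kB$. By (2), some $u_k\in\partial g(x_k)$ satisfies
$$u+d-u_k=|u+d-u_k|\,d_k.$$
Along a subsequence, $d_k\to w\in B$ and, by Lemma 3.1, $u_k\to v\in F(w)$. Thus $u-v=\mu w-d$, where $\mu:=|u+d-v|$. Since $v\in F(w)$ and $u\in F(d)$, (3) gives
$$|u-v|^2=\mu\,(u-v)'w+(v-u)'d\le0. \tag{7}$$
Hence $v=u$, so that $\mu=1$ and $w=d$. □

**Theorem 3.1** *Let $g=\max_{i=1,\dots,m}g_i$, with every $g_i:\mathbb R^n\to\mathbb R$ continuously differentiable, and let $\bar x\in\mathbb R^n$. Then:*

(i)
$$\begin{aligned}\bigcup_{D\in\mathcal D(\bar x)}\operatorname{conv}\{\nabla g_i(\bar x):i\in D\}&\subseteq\limsup_{x\to\bar x,\ g(x)>g(\bar x)}\partial g(x)\\&\subseteq\bigcup_{D\in\mathcal D(\bar x)\cup\mathcal D^0(\bar x)}\operatorname{conv}\{\nabla g_i(\bar x):i\in D\}\subseteq\operatorname{bd}\partial g(\bar x);\end{aligned}$$

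(ii)
$$\limsup_{x\to\bar x,\ x\ne\bar x}\partial g(x)=\operatorname{bd}\partial g(\bar x).$$

*Proof* By Sect. 2.1, the two unions in (i) are the unions of the faces $F(d)$ over unit vectors $d$ with $h(d)>0$ and with $h(d)\ge0$, respectively. So (4) gives the last inclusion in (i).

Let $u\in F(d)$ with $|d|=1$. The points $x_k=\bar x+r_kd_k$ of Lemma 3.2 eventually differ from $\bar x$. If $h(d)>0$, they eventually satisfy $g(x_k)>g(\bar x)$, by (6). This proves "$\supseteq$" in (ii) and the first inclusion in (i).

Conversely, let $\bar x\ne x_k\to\bar x$ and $\partial g(x_k)\ni u_k\to u$. Along a subsequence, $(x_k-\bar x)/|x_k-\bar x|$ converges to a unit vector $d$. Lemma 3.1 gives $u\in F(d)$, and also $h(d)\ge0$ if $g(x_k)>g(\bar x)$ for all $k$. This proves "$\subseteq$" in (ii) and the second inclusion in (i). □

*Remark 3.1* Theorem 3.1 contains all of [1, Theorem 3.2]. There, the first union runs only over $\mathcal D_{AI}(\bar x)$, and equality in (ii) is proved under an affine independence assumption. The stronger form of (i) is due to [4, Corollary 3], and the stronger form of (ii) also follows from [4, Lemma 1], so our contribution is the proof. Inequality (7) is the classical argument that $(d,u)\mapsto d+u$ is injective on a monotone graph [5].

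The next example shows that the minimizers find points which the ray $\bar x+\mathbb R_+d$ misses, even when the gradients are affinely dependent.

*Example 3.1* Let $g(x)=\max\{x_1+x_2,\ x_1-x_2,\ x_1+x_1^2\}$, $\bar x=0_2$ and $d=(1,0)$. The three gradients at $\bar x$ lie on the segment $F(d)=\{1\}\times[-1,1]$. On the open ray, only the third function is active, which yields just the limit $(1,0)$. For $u=(1,s)$ with $0<s<1$, the points given by Lemma 3.2 eventually lie on the parabola $x_2=x_1^2$, because no point off this parabola and near $\bar x$ has a subgradient close to $u$.

## 4 The Calmness Modulus of the Argmin Mapping for Linear Programs

We now work in the setting of Sect. 2.2. Fix $((\bar c,\bar b),\bar x)\in\operatorname{gph}\mathcal S$ and put $\bar S:=\mathcal S(\bar c,\bar b)$. All calmness constants refer to the nominal points.

The following statement is [1, Proposition 4.1]. It amounts to complementary slackness.

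**Lemma 4.1** *For every $D\in\mathcal M$, we have $\mathcal L_D(\bar b,-\bar b_D)=\bar S$.*

*Proof* By minimality, $-\bar c=\sum_{t\in D}\lambda_ta_t$ with all $\lambda_t>0$. If $x$ is feasible for $\bar b$, then
$$\bar c'(x-\bar x)=\sum_{t\in D}\lambda_t(\bar b_t-a_t'x).$$
All terms are nonnegative, so the sum vanishes exactly when $a_t'x=\bar b_t$ for all $t\in D$. □

Consequently, the calmness inequalities for $\mathcal S$, $\mathcal S_{\bar c}$ and $\mathcal L_D$ all have the left-hand side $\operatorname{dist}(x,\bar S)$. It remains to compare the sizes of the perturbations that produce a given $x$. The next theorem comprises Theorems 4.1 and 4.2 and Corollary 4.1 of [1].

**Theorem 4.1** *In the setting of Sect. 2.2, and with $\sup\emptyset:=0$,*
$$\operatorname{clm}\mathcal S((\bar c,\bar b),\bar x)\ \ge\ \operatorname{clm}\mathcal S_{\bar c}(\bar b,\bar x)\ \ge\ \sup_{D\in\mathcal M}\operatorname{clm}\mathcal L_D((\bar b,-\bar b_D),\bar x). \tag{8}$$
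*If $T$ is finite, both inequalities are equalities and the supremum is attained.*

*Proof* The first inequality is immediate from the definition. For the second, let $D\in\mathcal M$, $x\in\mathcal L_D(b,e)$ and $\delta:=\|(b,e)-(\bar b,-\bar b_D)\|_\infty$. Then $a_t'x\le\bar b_t+\delta$ on $T$, and $a_t'x\ge\bar b_t-\delta$ on $D$. Therefore the continuous function
$$\tilde b_t:=\max\{a_t'x,\ \bar b_t-\delta\},\qquad t\in T, \tag{9}$$
satisfies $\|\tilde b-\bar b\|_\infty\le\delta$, and $a_t'x\le\tilde b_t$ on $T$ with equality on $D$. By (5), $x\in\mathcal S_{\bar c}(\tilde b)$. In view of Lemma 4.1, every calmness constant of $\mathcal S_{\bar c}$ is thus one of $\mathcal L_D$. This proves (8).

Now let $T$ be finite, so that $\mathcal M$ is finite and nonempty. The cones $\operatorname{cone}\{a_t:t\in J\}$, $J\subseteq T$, are closed and finite in number. Hence, for $((c,b),x)\in\operatorname{gph}\mathcal S$ close enough to the nominal point, each of these cones that contains $-c$ also contains $-\bar c$. Moreover, $T_b(x)\subseteq T_{\bar b}(\bar x)$ by continuity. By (5), $T_b(x)$ therefore contains some $D\in\mathcal M$, and
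$$x\in\mathcal L_D(b,-b_D),\qquad\|(b,-b_D)-(\bar b,-\bar b_D)\|_\infty\le\|(c,b)-(\bar c,\bar b)\|.$$
So every common calmness constant of the finitely many mappings $\mathcal L_D$ is a calmness constant of $\mathcal S$. □

This completes the proofs of the main results of [1]. We turn to the question of equality for infinite $T$. In that case, the active indices of perturbed problems need not contain a member of $\mathcal M$. Under the Slater condition, however, the resulting error is negligible compared with the distance to $\bar S$.

**Theorem 4.2** *In the setting of Sect. 2.2, assume the Slater condition at $\bar b$. Then both inequalities in (8) are equalities.*

*Proof* Suppose not, and choose real numbers $\kappa_1,\kappa_2$ with
$$\sup_{D\in\mathcal M}\operatorname{clm}\mathcal L_D((\bar b,-\bar b_D),\bar x)<\kappa_1<\kappa_2<\operatorname{clm}\mathcal S((\bar c,\bar b),\bar x).$$
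There are points $((c^k,b^k),x^k)\in\operatorname{gph}\mathcal S$ converging to $((\bar c,\bar b),\bar x)$ such that
$$\rho_k:=\operatorname{dist}(x^k,\bar S)>\kappa_2\delta_k,\qquad\text{where }\delta_k:=\|b^k-\bar b\|_\infty. \tag{10}$$

We first pass to the limit in the KKT conditions in the usual way. Let $\hat x$ be a Slater point for $\bar b$. Since $T$ is compact, there is $\gamma>0$ with $b_t^k-a_t'\hat x\ge\gamma$ for all $t\in T$ and all large $k$. By (5) and Carathéodory's theorem, along a subsequence,
$$-c^k=\sum_{j=1}^{q}\lambda_j^ka_{t_j^k},\qquad\lambda_j^k\ge0,\quad t_j^k\in T_{b^k}(x^k),$$
with $0\le q\le n$ independent of $k$. The multipliers are bounded, because
$$\gamma\sum_j\lambda_j^k\le\sum_j\lambda_j^k\,a_{t_j^k}'(x^k-\hat x)=(c^k)'(\hat x-x^k).$$
The set $\{(a_t,\bar b_t):t\in T\}$ is compact in $\mathbb R^{n+1}$. We may thus assume that $\lambda_j^k\to\lambda_j$ and $(a_{t_j^k},\bar b_{t_j^k})\to(a_{t_j},\bar b_{t_j})$ for some $t_j\in T$. In the limit, $t_j\in T_{\bar b}(\bar x)$ and $-\bar c=\sum_j\lambda_ja_{t_j}$. Hence $\{t_1,\dots,t_q\}$ contains some $D\in\mathcal M$.

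Let $y^k$ be a point of $\bar S$ nearest to $x^k$, and put $\varepsilon_k:=\sum_j\|a_{t_j}-a_{t_j^k}\|_*\to0$. For $t_j\in D$, Lemma 4.1 gives $a_{t_j}'y^k=\bar b_{t_j}$, and so
$$\begin{aligned}\bar b_{t_j}-a_{t_j}'x^k=a_{t_j}'(y^k-x^k)&\le a_{t_j^k}'(y^k-x^k)+\varepsilon_k\rho_k\\&\le\bar b_{t_j^k}-b^k_{t_j^k}+\varepsilon_k\rho_k\le\delta_k+\varepsilon_k\rho_k.\end{aligned}$$
With $\eta_k:=\delta_k+\varepsilon_k\rho_k\to0$, it follows that $x^k\in\mathcal L_D(\bar b+\eta_k,-\bar b_D+\eta_k)$, where $\eta_k$ is added to every coordinate. Since $\kappa_1$ is a calmness constant of $\mathcal L_D$, (10) yields, for large $k$,
$$0<\rho_k\le\kappa_1\eta_k\le\kappa_1(\kappa_2^{-1}+\varepsilon_k)\rho_k.$$
Dividing by $\rho_k$ and letting $k\to\infty$ gives $\kappa_2\le\kappa_1$, a contradiction. □

The Slater condition cannot be dropped from Theorem 4.2, even when $\mathcal M\neq\emptyset$.

*Example 4.1* In $\mathbb R$, consider the nominal problem
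$$\min\ x\quad\text{s.t.}\quad -tx\le\bar b_t:=t(1-t),\qquad t\in[0,1].$$
Here $\bar S=\{0\}$, $T_{\bar b}(0)=\{0,1\}$ and $\mathcal M=\{\{1\}\}$. Every $x\in\mathcal L_{\{1\}}(b,e)$ satisfies $-b_1\le x\le e_1$, and $\bar b_1=0$. So the last term of (8) is at most $1$.

Given $x>0$, put $b_t:=\max\{-tx,\ \bar b_t-x^2\}$. Then $\|b-\bar b\|_\infty\le x^2$, the point $x$ is feasible for $b$, and all sufficiently small $t>0$ are active. By (5), $x\in\mathcal S_{\bar c}(b)$. Since $\operatorname{dist}(x,\bar S)=x$, letting $x\to0$ gives $\operatorname{clm}\mathcal S_{\bar c}(\bar b,0)=+\infty$.

## 5 Perspectives

The proof of Lemma 3.2 uses the max structure of $g$ only through Lemma 3.1. This suggests applying it to other classes of Lipschitz functions with the same directional property.

The gap between the two unions in Theorem 3.1(i) comes from the directions with $h(d)=0$. It cannot be closed using only values and gradients at $\bar x$, as [1, Remark 3.6] shows. A second-order approach for convex $\mathcal C^2$ data is proposed in [12].

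For the argmin mapping, it would be useful to characterize the semi-infinite programs without a Slater point for which equality holds in (8).

## 6 Conclusions

The difficult half of each main result of [1] reduces to one construction. For finite maxima of $\mathcal C^1$ functions, it is the minimization of $g(x)-(u+d)'x$ on a small ball centered at $\bar x$. For linear programs, it is the truncation (9). The resulting formula for the calmness modulus also holds for continuous linear semi-infinite programs under the Slater condition, and can fail without it.
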